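# Exact Minimax Risk of Large Covariance Matrix Estimation with Nonnegative Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Yang, and Zhao (2025) showed that a nonnegative $d\times d$ covariance matrix with $s$ nonzero off-diagonal entries can be estimated from $n$ samples at the oracle rate, provided these entries exceed a large multiple of $\sqrt{\log d/n}$. This paper gives an error bound with leading constant one that assumes neither sparsity nor a minimum signal strength. It holds for sub-Gaussian data when $n\ge\log^3d$, and it is attained by a tuning-free estimator that uses nonnegativity to estimate the effective number of nonzero entries. For Gaussian data we prove matching lower bounds. When $d\le s=o(d^2)$, the oracle rate becomes attainable at the signal strength
$$\frac{\sqrt{2\log(d^2/s)}+\sqrt{2\log\log(d^2/s)}+o(1)}{\sqrt n},$$
and we determine the minimax risk, including its constant, on both sides of this boundary. We also obtain the exact minimax risk when sparsity is replaced by a bound on the spectral norm. Finally, we locate the boundary to first order with no relation between $n$ and $d$.

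## 1 INTRODUCTION

A covariance matrix cannot be estimated accurately from fewer samples than variables unless it has some structure. Sparsity is the most studied one (Bickel and Levina, 2008). Another is nonnegativity of the correlations, which is a natural model for asset returns (Agrawal et al., 2022; Zhou et al., 2022).

Yan et al. (2025) combined the two in a multistage estimator with a nonconvex penalty. Their main theorem assumes that every nonzero entry exceeds a sufficiently large multiple of $\sqrt{\log d/n}$. It bounds the Frobenius error by about $2.32$ times the error of the sample covariance matrix (SCM) on the true support, plus an optimization error and a bias due to a log-determinant barrier. This gives the oracle rate $\sqrt{(s+d)/n}$, where we count the diagonal explicitly.

That theorem does not say how much signal is necessary, or what happens when there is less. It also does not show what nonnegativity contributes, since the same rate holds without it (Wei and Zhao, 2023). We address these questions as follows.

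- We propose a tuning-free estimator and bound its risk for every nonnegative covariance matrix (Theorem 2). The bound has two main terms, an oracle error and a selection error, each with constant one.
- We determine the minimax risk as a function of sparsity and signal strength (Theorem 4). This gives a necessary and sufficient condition for the oracle rate in mean square. The estimator attains the minimax constant without knowing either quantity, except in a vanishing window of signal strengths, where it is within a factor of two.
- We show that nonnegativity can replace sparsity (Theorem 5). If the spectral norm is at most $M$, the minimax risk is asymptotically $d(M-1)\sqrt{2\log(d/(M\sqrt n))/n}$, and the same estimator attains it.
- For Gaussian data and arbitrarily large $d$, we show that the critical signal strength $a$ is determined by $-\frac n2\log(1-a^2)\sim\log(d^2/s)$ (Theorem 6).

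## 2 RELATED WORK

**Sparse Covariance Matrix Estimation.** Cai and Liu (2011) introduced thresholds scaled by estimated entrywise standard deviations, a device we use. Cai and Zhou (2012) found minimax rates for row sparsity up to order $\sqrt n/\log^{3/2}d$. Jurczak (2015) identified a critical threshold constant for rate optimality.

For total sparsity, the closest work is Rigollet and Tsybakov (2012). With unit variances, they prove an upper bound of order $s\log d/n$ on the squared Frobenius error. They prove a lower bound of order $s\log(1+d^2/s)/n$ when $s\log d\lesssim n$, a condition that excludes $s\ge d>n$. They also treat $\ell_q$ balls. These risk bounds hold up to constants and do not involve the signal strength.

**Sparse Normal Means.** For independent Gaussian observations, exact minimax constants are due to Donoho et al. (1992) and Donoho and Johnstone (1994). Abramovich et al. (2006) attained them adaptively. Ndaoud (2019) found the signal strength at which the logarithmic factor disappears, including an iterated-logarithm correction. Related selection boundaries appear in Butucea et al. (2018) and Abraham et al. (2024).

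Our formulas have the shape these works suggest, but two obstacles prevent a direct transfer. The entries of the SCM are dependent, and for non-Gaussian data even uncorrelated variables may be dependent. In addition, the usual least favorable priors do not produce positive semidefinite matrices once $s/d$ exceeds $n$.

**Estimation under Sign Constraints.** Sign constraints can act as regularizers in regression (Meinshausen, 2013). Soloff et al. (2020) proved consistency without sparsity, in symmetrized Stein loss, under the stronger assumption of nonnegative partial correlations. Without any sign constraint, the minimax squared Frobenius risk over $\{\|\Sigma\|_2\le1\}$ has order $d\min(1,d/n)$ (Ma and Wu, 2015, Theorem 6).

## 3 NOTATION

We write $X\succeq0$ for positive semidefiniteness and $X\ge0$ for entrywise nonnegativity. The Frobenius and spectral norms are $\|X\|_{\rm F}$ and $\|X\|_2$. The matrix $X_{\mathcal A}$ agrees with $X$ on the index set $\mathcal A$ and is zero elsewhere. The all-one vector is $\mathbf 1$, and $\mathbb 1\{\cdot\}$ is an indicator.

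The standard normal upper tail is $\bar\Phi$, and $\|Y\|_{\psi_\alpha}=\inf\{u>0:\mathbb E e^{|Y/u|^\alpha}\le2\}$. We write $f\sim g$ if $f/g\to1$. Positive constants $c,C$ may change between occurrences and depend only on $\kappa$ in Assumption 1. For $d\le m\le d^2$, put
$$\tau(m)=\sqrt{2\log(d^2/m)}.$$

## 4 PROBLEM FORMULATION

We observe $n$ independent copies $\boldsymbol x_1,\dots,\boldsymbol x_n$ of a zero-mean vector $\boldsymbol x\in\mathbb R^d$, $d\ge2$. Its covariance matrix $\Sigma^\star$ belongs to
$$\mathcal P=\{\Sigma:\ \Sigma\succeq0,\ \Sigma\ge0,\ \max_i\Sigma_{ii}\le1\}.$$
The last condition fixes the unit of measurement. The SCM is $S=n^{-1}\sum_k\boldsymbol x_k\boldsymbol x_k^\top$.

Let $\mathcal S$ be the off-diagonal support of $\Sigma^\star$ and $\mathcal I$ the set of diagonal positions. We measure the complexity of $\Sigma^\star$ by its *effective size*
$$m^\star=d+\sum_{i\ne j}\min(1,\sqrt n\,\Sigma^\star_{ij}).$$
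Since $\sum_{i,j}\Sigma^\star_{ij}=\mathbf 1^\top\Sigma^\star\mathbf 1$,
$$m^\star\le d+\min\{|\mathcal S|,\ \sqrt n\,d\,\|\Sigma^\star\|_2\}.\tag{1}$$

We assess optimality over two classes:

- $\mathcal F(s,a)$ consists of the matrices in $\mathcal P$ with at most $s$ nonzero off-diagonal entries, each at least $a$.
- $\mathcal G(M)$ consists of the matrices in $\mathcal P$ with $\|\Sigma\|_2\le M$.

For Gaussian data, the minimax risk over a class $\mathcal C$ is
$$\mathcal R(\mathcal C)=\inf_{\check\Sigma}\sup_{\Sigma^\star\in\mathcal C}\mathbb E\|\check\Sigma-\Sigma^\star\|_{\rm F}^2,$$
where the infimum is over all estimators.

## 5 ESTIMATION ALGORITHM

### 5.1 Estimating the Effective Size

The appropriate threshold depends on $m^\star$. We estimate it by summing the entries of the SCM after capping them from above only. With $T=\lceil2\log d\rceil$, let
$$\hat m=\max\Big\{d,\ \max_{t\in\{1,\dots,T\}}\sum_{i,j}\min\big(\sqrt n\,S_{ij}/t,\ 1\big)\Big\}.\tag{2}$$

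The signals cannot cancel in this sum, because they are nonnegative. The noise does cancel. Its total, $\mathbf 1^\top(S-\Sigma^\star)\mathbf 1$, is the error of a single sample variance, so no independence between entries is needed.

### 5.2 Thresholding and Projection

Define
$$\sigma_{ij}^2=\operatorname{Var}(x_ix_j),\qquad \hat\sigma_{ij}^2=\frac1n\sum_k(x_{ki}x_{kj}-S_{ij})^2,$$
and put $v_{ij}=\max(\sigma_{ij},\frac12)$ and $\hat v_{ij}=\max(\hat\sigma_{ij},\frac12)$.

**Algorithm 1** (Thresholding at the estimated effective size).

1. Compute $\hat m$ by (2). Set $\hat\ell=\log(d^2/\hat m)$ and $\hat\lambda=(2\hat\ell+\hat\ell^{1/4})^{1/2}$.
2. Set $\tilde\Sigma_{ii}=S_{ii}$, and $\tilde\Sigma_{ij}=S_{ij}\mathbb 1\{\sqrt nS_{ij}\ge\hat\lambda\hat v_{ij}\}$ for $i\ne j$.
3. Output the Frobenius projection $\hat\Sigma$ of $\tilde\Sigma$ onto $\{\Sigma\succeq0,\ \Sigma\ge0\}$.

The first two steps are explicit, and the third is one convex program. All upper bounds below also hold for $\tilde\Sigma$, which has exact zeros but may be indefinite. If strict positive definiteness is wanted, adding $I/n$ to $\hat\Sigma$ changes the error by at most $\sqrt d/n$.

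The next theorem describes the accuracy of the first step.

**Theorem 1.** *Under Assumptions 1 and 2 below,*
$$\mathbb P\big(\hat m>(1+u)m^\star\big)\le2e^{-cu}\qquad\text{and}\qquad\mathbb P\big(\hat m<m^\star/(4t)\big)\le Ct^{-4}$$
*for every $u>0$ and every positive integer $t$ with $\tau(m^\star)^2\le t\le T$.*

## 6 ESTIMATION ERROR ANALYSIS

### 6.1 Technical Assumptions

**Assumption 1.** *For a constant $\kappa$, we have $\max_i\|x_i\|_{\psi_2}\le\kappa$ and $\|\mathbf 1^\top\boldsymbol x\|_{\psi_2}\le\kappa(\mathbf 1^\top\Sigma^\star\mathbf 1)^{1/2}$.*

**Assumption 2.** *The sample size satisfies $n\ge\log^3d$.*

Assumption 1 concerns only $d+1$ directions, and Gaussian vectors satisfy it with an absolute constant. The algorithm does not use $\kappa$.

Assumption 2 is stronger than the condition $n\gtrsim\log d$ of Yan et al. (2025). It gives the entries of the SCM Gaussian-type tails at the relevant thresholds. Section 7 treats Gaussian data without it.

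### 6.2 Theoretical Results

Our main theorem places no lower bound on the nonzero entries and no restriction on their number.

**Theorem 2.** *Let $\Sigma^\star\in\mathcal P$ and suppose Assumptions 1 and 2 hold. For any $m\in[m^\star,d^2)$, put $\tau=\tau(m)$, $\tau_+=\tau+\tau^{-1/2}$, and $\mathcal S_\tau=\{(i,j)\in\mathcal S:\sqrt n\,\Sigma^\star_{ij}>\tau/4\}$. Then*
$$\mathbb E\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\le\underbrace{\mathbb E\|(S-\Sigma^\star)_{\mathcal S_\tau\cup\mathcal I}\|_{\rm F}^2}_{\text{oracle error}}+\underbrace{\sum_{i\ne j}(\Sigma^\star_{ij})^2\,\mathbb P(\sqrt nS_{ij}<v_{ij}\tau_+)}_{\text{selection error}}+\frac{Cm}{n\tau}.$$

The selection error is negligible once the signals slightly exceed the threshold.

**Corollary 3.** *Under the same assumptions, let $|\mathcal S|\le s$, $s+d\le d^2/2$, and $\tau=\tau(s+d)$. If*
$$\sqrt n\,\Sigma^\star_{ij}\ge v_{ij}\big(\tau+3\sqrt{\log\tau}\big)\tag{3}$$
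*for all $(i,j)\in\mathcal S$, then*
$$\mathbb E\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\le\mathbb E\|(S-\Sigma^\star)_{\mathcal S\cup\mathcal I}\|_{\rm F}^2+\frac{C(s+d)}{n\tau}.$$

Compared with Theorem 2 and Corollary 4 of Yan et al. (2025), the oracle error has constant one, the bound holds in mean square, and $\Sigma^\star$ may be singular. Condition (3) can also be weaker by an unbounded factor. For example, when $s=d^2/\log d$ it requires signals of order $\sqrt{\log\log d/n}$ only.

We next turn to optimality. Limits are taken along arbitrary sequences satisfying the stated conditions.

**Theorem 4.** *Let the data be Gaussian, with $n\ge\log^3d$, $d\le s=o(d^2)$, and $a\ge0$ satisfying $\limsup a<1$. Put $\tau=\tau(s+d)$ and*
$$A=\tau^2\,\bar\Phi(\sqrt n\,a-\tau).$$
*Then*
$$\mathcal R(\mathcal F(s,a))\ge(1-o(1))\,\frac{\max\{2(s+d),\ sA\}}n,$$
$$\sup_{\Sigma^\star\in\mathcal F(s,a)}\mathbb E\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\le(1+o(1))\,\frac{2(s+d)+s(A-1)_+}n.$$
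*In particular, risk $O(s/n)$ is attainable if and only if $A=O(1)$.*

Write $\ell=\log(d^2/s)$ and fix $\delta>0$. Standard normal tail estimates give the following cases. In each of them, $\hat\Sigma$ is asymptotically minimax.

| Signal strength | Minimax risk |
|---|---|
| $\sqrt n\,a-\sqrt{2\ell}\to-\infty$, including $a=0$ | $\sim2s\ell/n$ |
| $\sqrt n\,a-\sqrt{2\ell}\to b\in\mathbb R$ | $\sim2s\ell\,\bar\Phi(b)/n$ |
| $\sqrt n\,a\le\sqrt{2\ell}+\sqrt{2\log\ell}-\delta$ | $\sim sA/n$, with $A\to\infty$ |
| $\sqrt n\,a\ge\sqrt{2\ell}+\sqrt{2\log\ell}+\delta$ | $\sim2(s+d)/n$ |

The constant is left undetermined only along subsequences where $A$ has a finite limit greater than one. There the two bounds differ by a factor of at most two.

The second bound in (1) yields a result for matrices that may have no zero entries.

**Theorem 5.** *Let the data be Gaussian, with $n\ge\log^3d$, $M\ge3$, and $M\sqrt n=o(d)$. Then*
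$$\mathcal R(\mathcal G(M))\sim\sup_{\Sigma^\star\in\mathcal G(M)}\mathbb E\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\sim d(M-1)\sqrt{\frac2n\log\frac d{M\sqrt n}}.$$

For fixed $M$, the risk per row tends to zero even when $d$ is as large as $\exp(n^{1/3})$. If nonnegativity is dropped, the class contains $\{\Sigma\succeq0:\|\Sigma\|_2\le1\}$, and consistency requires $d=o(n)$ by the result of Ma and Wu (2015).

An upper bound of order $dM\sqrt{\log d/n}$ can also be deduced from $\mathbf 1^\top\Sigma^\star\mathbf 1\le dM$ and the $\ell_1$ bound of Rigollet and Tsybakov (2012). Theorem 5 supplies the correct logarithm, the constant, and the lower bound.

## 7 EXTENSIONS

### 7.1 Arbitrarily High Dimension

For Gaussian data, the oracle rate can remain attainable when $n$ is much smaller than $\log d$. For $a\in[0,1)$, define
$$J(a)=-\frac n2\log(1-a^2).$$
Related thresholds occur in correlation screening (Hero and Rajaratnam, 2011) and Gaussian database alignment (Dai et al., 2019). Our lower bound uses a random matching, as in the latter problem.

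**Theorem 6.** *Let the data be Gaussian, with $n\to\infty$ and $d\le s=o(d^2)$. Put $\ell=\log(d^2/s)$ and fix $\varepsilon\in(0,1)$.*

1. *Suppose $J(a)\ge(1+\varepsilon)\ell$, and define $t\in(0,1)$ by $J(t)=(1+\varepsilon/2)\ell$. Let $\check\Sigma$ retain the diagonal of $S$ and those entries with $S_{ij}\ge t\sqrt{S_{ii}S_{jj}}$, and be zero elsewhere. Uniformly over $\mathcal F(s,a)$,*
$$\mathbb E\|\check\Sigma-\Sigma^\star\|_{\rm F}^2\le\mathbb E\|(S-\Sigma^\star)_{\mathcal S\cup\mathcal I}\|_{\rm F}^2+o(s/n).$$
2. *Suppose $J(a)\le(1-\varepsilon)\ell$. Then eventually $\mathcal R(\mathcal F(s,a))\ge c_\varepsilon s\min(1,\ell/n)$, so risk $O(s/n)$ is unattainable.*

Unlike Algorithm 1, this estimator uses $s$ and $\varepsilon$. It can be projected as in Step 3 without increasing its error.

### 7.2 Positive Definite Parameters

Our lower bounds use singular matrices, but Theorems 4 and 5 remain true for the positive definite members of the classes. Take $\omega=n^{-2}$. Rescaling the data and adding independent noise turns a sample with covariance $\Sigma$ into one with covariance $(1-\omega)\Sigma+\omega I$. This map preserves the off-diagonal support and the class $\mathcal G(M)$, and it multiplies distances by $1-\omega$. It therefore suffices to apply the lower bounds with $a/(1-\omega)$ in place of $a$, which changes them by a factor $1+o(1)$.

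## 8 CONCLUSION

Nonnegative correlations allow the effective size of a covariance matrix to be estimated from a capped sum of sample covariances. Thresholding at the corresponding level attains the oracle error at the smallest possible signal strength. It is also asymptotically minimax below that strength, and when sparsity is replaced by a spectral bound. The remainders decay only logarithmically, and we have not studied finite-sample performance. The constant inside the window of Theorem 4 remains to be determined.

## References

K. Abraham, I. Castillo, and E. Roquain. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics*, 52, 2024.

F. Abramovich, Y. Benjamini, D. Donoho, and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34, 2006.

R. Agrawal, U. Roy, and C. Uhler. Covariance matrix estimation under total positivity for portfolio selection. *Journal of Financial Econometrics*, 20, 2022.

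P. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36, 2008.

C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 46, 2018.

T. Cai and W. Liu. Adaptive thresholding for sparse covariance matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

T. Cai and H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40, 2012.

O. Dai, D. Cullina, and N. Kiyavash. Database alignment with Gaussian features. In *AISTATS*, 2019.

D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99, 1994.

D. Donoho, I. Johnstone, J. Hoch, and A. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society B*, 54, 1992.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

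A. Hero and B. Rajaratnam. Large-scale correlation screening. *Journal of the American Statistical Association*, 106, 2011.

K. Jurczak. The critical threshold level on Kendall's tau statistic concerning minimax estimation of sparse correlation matrices. arXiv:1408.3525, 2015.

A. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 11, 2022.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

Z. Ma and Y. Wu. Volume ratio, sparsity, and minimaxity under unitarily invariant norms. *IEEE Transactions on Information Theory*, 61, 2015. Theorem numbering follows arXiv:1306.3609.

N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 7, 2013.

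M. Ndaoud. Interplay of minimax estimation and minimax support recovery under sparsity. In *Algorithmic Learning Theory*, 2019.

P. Rigollet and A. Tsybakov. Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210, 2012.

J. Soloff, A. Guntuboyina, and M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

Q. Wei and Z. Zhao. Large covariance matrix estimation with oracle statistical rate via majorization-minimization. *IEEE Transactions on Signal Processing*, 71, 2023.

Y. Yan, Q. Yang, and Z. Zhao. Large covariance matrix estimation with nonnegative correlations. In *AISTATS*, PMLR 258, 2025.

R. Zhou, J. Ying, and D. Palomar. Covariance matrix estimation under low-rank factor model with nonnegative correlations. *IEEE Transactions on Signal Processing*, 70, 2022.

# Supplementary Materials

Section A collects concentration bounds, and Section B proves Theorem 1. Section C proves the results of Section 6, and Section D proves Theorem 6. Throughout,
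$$L=\log d,\qquad Z=\sqrt n\,S,\qquad\mu=\sqrt n\,\Sigma^\star,\qquad\xi=Z-\mu.$$
We omit the indices $ij$ when discussing a single entry.

## A CONCENTRATION BOUNDS

**Lemma A.1.** *Under Assumption 1:*

*(a) We have $\|\xi_{ij}\|_{\psi_1}\le C$, $\|\mathbf 1^\top\xi\mathbf 1\|_{\psi_1}\le C\,\mathbf 1^\top\Sigma^\star\mathbf 1$, and $\mathbb E\hat v_{ij}^4\le C$. Also $\mathbb P(|\xi_{ij}|>u)\le2e^{-cu^2}$ for $0\le u\le\sqrt n$.*

*If Assumption 2 also holds and $d$ is sufficiently large, then:*

*(b) For $1\le\lambda\le3\sqrt L$, we have $\mathbb E[\xi_{ij}^2\mathbb 1\{\xi_{ij}\ge v_{ij}\lambda\}]\le C\lambda^2e^{-\lambda^2/2}$.*

*(c) If $\tau\le\sqrt{2L}$ is sufficiently large and the entry satisfies (3), then $\mu_{ij}^2\,\mathbb P(Z_{ij}<v_{ij}\tau_+)\le C\tau^{-2}$.*

*(d) The event $\mathcal V=\{\max_{i,j}|\hat v_{ij}^2/v_{ij}^2-1|\le C/L\}$ has probability at least $1-4d^{-6}$.*

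*Proof.* Let $Y=x_ix_j-\Sigma^\star_{ij}$. Assumption 1 gives $\|Y\|_{\psi_1}\le C$ and $\|(\mathbf 1^\top\boldsymbol x)^2\|_{\psi_1}\le C\,\mathbf 1^\top\Sigma^\star\mathbf 1$. Part (a) follows from Bernstein's inequality and, for $\hat v$, Jensen's inequality.

Expanding the exponential gives $\log\mathbb Ee^{hY}\le h^2\sigma^2/2+C|h|^3$ for $|h|\le c$. Take $h=\pm\lambda/(v\sqrt n)$ with $0\le\lambda\le3\sqrt L$. Since $\lambda^3/\sqrt n\le27$, Markov's inequality yields
$$\mathbb P(\pm\xi\ge vu)\le Ce^{\lambda^2/2-\lambda u}\qquad\text{for all }u.\tag{4}$$
Integrating (4) over $u\ge\lambda$ proves (b).

For (c), write $\mu=v(\tau_++u)$, where $u\ge u_0:=3\sqrt{\log\tau}-\tau^{-1/2}$. By (4) with $\lambda=u_0$,
$$\mu^2\,\mathbb P(Z<v\tau_+)\le C(\tau_++u)^2e^{u_0^2/2-u_0u}.$$
The right side decreases in $u\ge u_0$, so it is at most $C\tau^2e^{-u_0^2/2}\le C\tau^{-2}$.

For (d), we use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). It implies that an average of $n$ independent centered variables with bounded $\psi_{1/2}$ norms exceeds $C(\sqrt{u/n}+u^2/n)$ in absolute value with probability at most $2e^{-u}$. Apply this with $u=8L$ to the centered versions of $x_ix_j$ and $(x_ix_j)^2$. A union bound gives $\max_{i,j}|\hat\sigma_{ij}^2-\sigma_{ij}^2|\le C/L$ with the stated probability. The claim follows because $v\ge1/2$. ∎

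## B PROOF OF THEOREM 1

**Overestimation.** Let $H=\mathcal I\cup\{(i,j):\mu_{ij}\ge1\}$, so that $|H|+\sum_{H^c}\mu_{ij}=m^\star$. Simultaneously for all $t\ge1$,
$$\sum_{i,j}\min(Z_{ij}/t,1)\le|H|+\frac1t\sum_{H^c}Z_{ij}\le m^\star+|\mathbf 1^\top\xi\mathbf 1|+\sum_H|\xi_{ij}|.$$
Since $0\le\Sigma^\star_{ij}\le\min(1,\mu_{ij})$, we have $\mathbf 1^\top\Sigma^\star\mathbf 1\le m^\star$. By Lemma A.1(a) and the triangle inequality, the last two terms together have $\psi_1$ norm at most $Cm^\star$. As $d\le m^\star$, the first claim follows.

**Underestimation.** For bounded $d$, the claim holds after enlarging $C$. We may therefore assume $T\le\sqrt n$. We may also assume $m^\star\ge2d$, since otherwise $\hat m\ge m^\star/2$.

Put
$$U=\sum_{i,j}\min(Z_{ij},t),\qquad U_0=\sum_{i,j}\min(\mu_{ij},t),\qquad H'=\{(i,j):\mu_{ij}>t/2\}.$$
Nonnegativity and $1\le t\le\sqrt n$ give
$$U_0\ge\max\{m^\star/2,\ \ t|H'|/2,\ \ t\,\mathbf 1^\top\Sigma^\star\mathbf 1\}.\tag{5}$$

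Outside $H'$, we have $\min(Z,t)\ge\min(\mu,t)+\xi-(\xi-t/2)_+$. On $H'$, we have $\min(Z,t)\ge\min(\mu,t)+\xi-2|\xi|$. Hence
$$U_0-U\le|\mathbf 1^\top\xi\mathbf 1|+2\sum_{H'}|\xi_{ij}|+\sum_{i,j}(\xi_{ij}-t/2)_+.$$

By (5) and Lemma A.1(a), the first two terms have $L_4$ norm at most $CU_0/t$. Each summand of the third has $L_4$ norm at most
$$\|\xi\|_{L_8}\,\mathbb P(\xi>t/2)^{1/8}\le Ce^{-ct^2}.$$
The condition $t\ge\tau(m^\star)^2$ means $d^2\le m^\star e^{t/2}$. The third term therefore has $L_4$ norm at most $Cm^\star/t\le CU_0/t$.

Markov's inequality gives $\mathbb P(U<U_0/2)\le Ct^{-4}$. On the complementary event, $\hat m\ge U/t\ge m^\star/(4t)$. ∎

## C PROOF OF STATISTICAL THEORY

### C.1 Proof of Theorem 2

Projection onto a closed convex set containing $\Sigma^\star$ cannot increase the error. Thus
$$n\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\le\sum_i\xi_{ii}^2+Q_1+Q_2,\tag{6}$$
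where
$$Q_1=\sum_{i\ne j}\xi_{ij}^2\mathbb 1\{Z_{ij}\ge\hat\lambda\hat v_{ij}\},\qquad Q_2=\sum_{i\ne j}\mu_{ij}^2\mathbb 1\{Z_{ij}<\hat\lambda\hat v_{ij}\}.$$

**Step 1: moment bounds.** Let $t_0=\max\{1,\lceil\tau(m^\star)^2\rceil\}\le T$, and define the decreasing events $D_t=\{\hat m<m^\star/(4t)\}$.

For $t\ge t_0$, outside $D_t$ we have $\hat\ell\le t/2+\log(4t)$, and hence $(1+\hat\lambda)^4\le Ct^2$. The bound $(1+\hat\lambda)^4\le CT^2$ always holds. Theorem 1 gives
$$\mathbb E[(1+\hat\lambda)^4\mathbb 1_{D_{t_0}}]\le C\sum_{t=t_0}^Tt^2\,\mathbb P(D_t)\le\frac C{t_0},\qquad\mathbb E(1+\hat\lambda)^4\le Ct_0^2.\tag{7}$$

If $Z<\hat\lambda\hat v$, then $\mu\le\hat\lambda\hat v+|\xi|$, so
$$\mu^2\le\min(1,\mu)\,(1+\hat\lambda)^2(1+\hat v+|\xi|)^2.$$
By Cauchy–Schwarz and Lemma A.1(a), every event $D$ therefore satisfies
$$\mathbb E[Q_2\mathbb 1_D]\le Cm^\star\big(\mathbb E[(1+\hat\lambda)^4\mathbb 1_D]\big)^{1/2}.\tag{8}$$

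In particular, $\mathbb EQ_2\le Cm^\star t_0\le Cd^2$, and (6) gives
$$n\,\mathbb E\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\le Cd^2.\tag{9}$$
When $\tau$ is bounded, $d^2\le Cm/\tau$, so (9) proves the theorem. From now on $\tau$ is sufficiently large. Then so is $d$, because $\tau^2\le2L$.

**Step 2: location of the threshold.** The level $\hat\lambda$ decreases in $\hat m$. At both $\hat m=m\tau^3$ and $\hat m=m\tau^{-6}$, its defining formula gives
$$\hat\lambda^2=\tau^2+2^{-1/4}\sqrt\tau+O(\log\tau).$$
On $\mathcal V$, we have $\hat v^2/v^2=1+O(\tau^{-2})$. Put $\tau_-=(\tau^2+\sqrt\tau/2)^{1/2}$, and note that $\tau_+^2\ge\tau^2+2\sqrt\tau$. On $\mathcal V$, for all entries,
$$\hat m\le m\tau^3\ \Longrightarrow\ \hat\lambda\hat v\ge v\tau_-,\qquad\quad\hat m\ge m\tau^{-6}\ \Longrightarrow\ \hat\lambda\hat v\le v\tau_+.\tag{10}$$

**Step 3: retained entries.** By Cauchy–Schwarz and Theorem 1, the event $\mathcal V^c\cup\{\hat m>m\tau^3\}$ contributes at most
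$$Cd^2(d^{-3}+e^{-c\tau^3})\le Cm/\tau$$
to $\mathbb EQ_1$. Here we used $d^2=me^{\tau^2/2}$.

By (10), it remains to sum $\mathbb E[\xi^2\mathbb 1\{Z\ge v\tau_-\}]$ over the off-diagonal entries. We split them into three groups and apply Lemma A.1(b) to the first two.

- If $\mu\le1/\tau$, then $Z\ge v\tau_-$ implies $\xi\ge v(\tau_--2/\tau)$. These entries contribute at most $Cd^2\tau^2e^{-\tau_-^2/2}=Cm\tau^2e^{-\sqrt\tau/4}$.
- If $1/\tau<\mu\le\tau/4$, then $Z\ge v\tau_-$ implies $\xi\ge v\tau/2$. There are at most $\tau m$ such entries, so they contribute at most $Cm\tau^3e^{-\tau^2/8}$.
- Each remaining entry lies in $\mathcal S_\tau$ and contributes at most $\mathbb E\xi^2$.

Therefore $\mathbb EQ_1\le\sum_{\mathcal S_\tau}\mathbb E\xi_{ij}^2+Cm/\tau$.

**Step 4: discarded entries.** First suppose $m^\star<m\tau^{-3}$. The function $x\log(d^2/x)$ increases on $(0,d^2/e)$, so
$$\mathbb EQ_2\le Cm^\star t_0\le Cm\tau^{-3}(\tau^2+6\log\tau)\le Cm/\tau.$$

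Otherwise $\tau^2\le t_0\le\tau^3/4$, and hence $\{\hat m<m\tau^{-6}\}\subseteq D_{t_0}$. By (7) and (8), the event $D_{t_0}\cup\mathcal V^c$ contributes at most
$$Cm\,(t_0^{-1}+T^2d^{-6})^{1/2}\le Cm/\tau$$
to $\mathbb EQ_2$. Outside this event, (10) applies.

In both cases,
$$\mathbb EQ_2\le\sum_{i\ne j}\mu_{ij}^2\,\mathbb P(Z_{ij}<v_{ij}\tau_+)+Cm/\tau.$$
Substituting the bounds on $\mathbb EQ_1$ and $\mathbb EQ_2$ into (6) proves the theorem. ∎

### C.2 Proof of Corollary 3

For bounded $\tau$, use (9). Otherwise, apply Theorem 2 with $m=s+d$. We have $\mathcal S_\tau\subseteq\mathcal S$, and Lemma A.1(c) bounds the selection error by $Cs/(n\tau^2)$. ∎

### C.3 A Lower Bound Valid at Every Sparsity Level

In the rest of Section C, $\tau\to\infty$ and $\tau^2\le2L$. Assumption 2 then gives $n^{-1/2}=O(\tau^{-3})$.

The normal hazard rate at $u$ is at most $1+u_+$. Consequently,
$$\bar\Phi\big(u+O(\tau^{-1/2})\big)\sim\bar\Phi(u)\qquad\text{uniformly for }u\le4\sqrt{\log\tau}.\tag{11}$$

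The next lemma places weak correlations on a random graph whose degree is small enough to preserve positive definiteness. It then replicates the variables to reach the required number of nonzero entries.

**Lemma C.1.** *Fix $\varepsilon\in(0,1)$. Suppose that*
$$\frac1{2d}\le\eta\le e^{-\tau^2/2},\qquad\nu\ge\tau/2,\qquad\bar\Phi(\nu-\tau)\ge\tau^{-2},$$
*and put $\rho=\nu/\sqrt n$. Let $\mathcal H$ consist of the matrices in $\mathcal P$ that have off-diagonal entries in $\{0,\rho,1\}$, at most $(1+\varepsilon)d^2\eta$ of them nonzero, and spectral norm at most $(1+\varepsilon)(1+\rho d\eta)$. Then*
$$n\,\mathcal R(\mathcal H)\ge(1-o(1))\,d^2\eta\,\nu^2\,\bar\Phi(\nu-\tau).$$

*Proof.* The hypotheses imply $\nu\le\tau+2\sqrt{\log\tau}$, so $\nu$ has order $\tau$.

**Step 1: the prior.** Set
$$k=\sqrt{n/\tau},\qquad b=\lceil d\eta/k\rceil,\qquad p=\lfloor d/b\rfloor.$$
Eventually $k\ge L$. Moreover,
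$$\rho k\to\infty,\qquad\rho^2k=O(\tau^{-3/2}),\qquad p\eta\le k,\qquad b-1\le d\eta/k.\tag{12}$$
Since $b=o(d)$, we have $p\to\infty$ and $pb\sim d$. Also $p\eta$ is bounded away from zero: it is at least $1/2$ if $b=1$, and at least $(1-o(1))k/2$ otherwise. Hence $p^2\eta\to\infty$.

Let $G$ be the adjacency matrix of a graph on $p$ vertices with independent edges of probability $\eta$, and put $\Gamma=I+\rho G$. Define $\Sigma(G)=\Gamma\otimes\mathbf 1_b\mathbf 1_b^\top$, padded with zeros to dimension $d$. When $\Gamma\succeq0$, observing $\mathcal N(0,\Sigma(G))$ is equivalent to observing $\mathcal N(0,\Gamma)$.

Fix a pair of vertices, say $\{1,2\}$, and let $G^0$ be $G$ with that edge removed. Call $G^0$ *regular* if:

- $\|G^0-\eta\mathbf 1\mathbf 1^\top\|_2\le C\sqrt k$;
- $G^0$ has at most $(1+\varepsilon/2)p^2\eta$ nonzero entries;
- vertices 1 and 2 have degree at most $2k$.

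Theorem 5.2 of Lei and Rinaldo (2015) gives $\|G-\mathbb EG\|_2\le C\sqrt k$ with probability at least $1-1/p$ whenever $k\ge\max(p\eta,\log p)$. Together with Chebyshev's inequality, this shows that $G^0$ is regular with probability $1-o(1)$.

Suppose $G^0$ is regular. For either value of $G_{12}$, (12) gives $\|\Gamma-I-\rho\eta\mathbf 1\mathbf 1^\top\|_2=o(1)$. Hence $\Gamma\succeq I/2$, and
$$\|\Sigma(G)\|_2=b\|\Gamma\|_2\le\rho d\eta+(1+o(1))(1+d\eta/k)\le(1+\varepsilon)(1+\rho d\eta).$$
The number of nonzero off-diagonal entries of $\Sigma(G)$ is at most
$$d(b-1)+b^2\big((1+\varepsilon/2)p^2\eta+2\big)\le(1+\varepsilon)d^2\eta.$$
Thus $\Sigma(G)\in\mathcal H$ for both values of $G_{12}$.

**Step 2: one unknown edge.** Reveal a regular $G^0$ to the estimator, and write $r=\{3,\dots,p\}$. Under $\mathcal N(0,\Gamma)$, the value of $G_{12}$ affects neither the law of the coordinates in $r$ nor the conditional mean of the first two coordinates given them. The conditional covariance of the first two is
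$$I-B+\rho G_{12}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\Gamma_{\{1,2\},r}\Gamma_{r,r}^{-1}\Gamma_{r,\{1,2\}}.$$
The degree bound gives $\|B\|_2\le8\rho^2k=O(\tau^{-3/2})$.

After whitening by $I-B$, the perturbation caused by the edge has eigenvalues $\gamma_\pm=\pm\rho(1+O(\tau^{-3/2}))$. Let $\Lambda$ be the likelihood ratio of $G_{12}=1$ to $G_{12}=0$. Under the law $\mathbb P_1$ with $G_{12}=1$,
$$\log\Lambda\overset{d}=\frac12\sum_\pm\big(\gamma_\pm\chi_\pm-n\log(1+\gamma_\pm)\big),$$
where $\chi_+$ and $\chi_-$ are independent $\chi^2_n$ variables.

Since $\rho=O(\tau^{-2})$, this variable has mean $\frac{\nu^2}2(1+O(\tau^{-3/2}))$ and variance $\nu^2(1+O(\tau^{-3/2}))$. It is a sum of $n$ independent, identically distributed terms with bounded standardized third moments. The Berry–Esseen theorem gives
$$\mathbb P_1\big(\log\Lambda\le\tau^2/2-\sqrt\tau\big)=\bar\Phi\Big(\frac{\nu^2-\tau^2}{2\nu}+O(\tau^{-1/2})\Big)+O(\tau^{-3}).$$
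Now $(\nu^2-\tau^2)/(2\nu)\le\nu-\tau$. By (11) and $\bar\Phi(\nu-\tau)\ge\tau^{-2}$, this probability is at least $(1-o(1))\bar\Phi(\nu-\tau)$.

On the displayed event, $\eta\Lambda\le e^{-\sqrt\tau}$. The conditional Bayes risk for estimating $\rho G_{12}$ is therefore
$$\rho^2\eta\;\mathbb E_1\frac{1-\eta}{1-\eta+\eta\Lambda}\ge(1-o(1))\,\rho^2\eta\,\bar\Phi(\nu-\tau),\tag{13}$$
uniformly over regular $G^0$.

**Step 3: summation.** The maximum risk over $\mathcal H$ is at least the prior integral of the risk over $\{G:\Sigma(G)\in\mathcal H\}$. Expand the squared loss entry by entry. For each vertex pair, restrict the integral further to the event that its $G^0$ is regular, which is permitted by Step 1. Then (13) applies to each of the $p(p-1)b^2\sim d^2$ entries in off-diagonal blocks. Summing proves the lemma. ∎

### C.4 Proof of Theorem 4

**Upper bound.** For Gaussian data, $\sigma_{ij}^2=\Sigma^\star_{ii}\Sigma^\star_{jj}+(\Sigma^\star_{ij})^2\le2$. Apply Theorem 2 with $m=s+d$. After multiplication by $n$, the diagonal contributes at most $2d$ and the remainder is $o(s)$. It suffices to show, uniformly over entries of $\mathcal S$, that
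$$\sigma^2+\mu^2\,\mathbb P(Z<v\tau_+)\le(1+o(1))\max(2,\ 1+A).\tag{14}$$

If the entry satisfies (3), then (14) follows from Lemma A.1(c).

Otherwise $\mu\le2\tau$, so $\sigma^2\le1+\mu^2/n=1+O(\tau^{-4})$. It follows that $\mu\le(1+o(1))\tau$. If $\sqrt n\,a\le0.9\tau$, then $A\sim\tau^2$ and (14) holds.

In the remaining case, $\mu\ge\sqrt n\,a>0.9\tau$. The failure of (3) then forces $v>1/2$, so $v=\sigma$. It also forces $\sqrt n\,a-\tau\le4\sqrt{\log\tau}$. By the Berry–Esseen theorem,
$$\mathbb P(Z<v\tau_+)\le\bar\Phi(\mu/\sigma-\tau_+)+\frac C{\sqrt n}\le\bar\Phi\big(\sqrt n\,a-\tau-2\tau^{-1/2}\big)+C\tau^{-3}.$$
Multiplying by $\mu^2\le(1+o(1))\tau^2$ and applying (11) proves (14).

**Lower bound $sA$.** It suffices to consider subsequences on which $A\ge1$, since otherwise $sA\le2(s+d)$. Apply Lemma C.1 with
$$\eta=\frac s{(1+\varepsilon)d^2},\qquad\nu=\max(\sqrt n\,a,\ \tau-\sqrt\tau).$$
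Then $\mathcal H\subseteq\mathcal F(s,a)$ and $\nu^2\bar\Phi(\nu-\tau)\ge(1-o(1))A$. Let $\varepsilon\downarrow0$.

**Lower bound $2(s+d)$.** Partition the coordinates into one block of size $b=\lfloor\sqrt s\rfloor$ and $d-b$ singletons. Make the blocks independent, and give block $l$ the covariance $\theta_l\mathbf 1\mathbf 1^\top$. For small fixed $\varepsilon$, every choice of $\theta_l\in[1-\varepsilon,1]$ gives a member of $\mathcal F(s,a)$.

Draw the $\theta_l$ independently from a smooth density on this interval that vanishes at the endpoints and has finite Fisher information $C_\varepsilon$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the expected sample information and the prior information. The sample information about $\theta_l$ is $n/(2\theta_l^2)$. Every entry inside a block therefore has Bayes risk at least
$$\Big(\frac n{2(1-\varepsilon)^2}+C_\varepsilon\Big)^{-1}.$$
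There are $b^2+d-b\sim s+d$ such entries. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

### C.5 Proof of Theorem 5

Take $m=2\sqrt n\,dM$, which is at least $m^\star$ by (1). Then $\tau^2=\tau(m)^2\sim2\log(d/(M\sqrt n))\to\infty$.

**Upper bound.** Multiply the bound of Theorem 2 by $n$. Since $|\mathcal S_\tau\cup\mathcal I|\le m$, the oracle error and the remainder are $O(m)$. By Lemma A.1(c), the entries satisfying (3) also contribute $O(m)$ to the selection error.

Put $w_i=(\Sigma^\star_{ii})^{1/2}\le1$. Every other entry has $\mu_{ij}\le(1+o(1))v_{ij}\tau$, and in particular $\Sigma^\star_{ij}=o(1)$. For these entries,
$$v_{ij}\le\max(\tfrac12,w_iw_j)+o(1)\le(1+o(1))\frac{1+w_iw_j}2.$$
Their total contribution is thus at most
$$(1+o(1))\,\tau\sqrt n\sum_{i\ne j}\Sigma^\star_{ij}\frac{1+w_iw_j}2.$$

Applying the spectral bound to the vectors $\mathbf 1$ and $w$ gives
$$\sum_{i\ne j}\Sigma^\star_{ij}(1+w_iw_j)\le\sum_i(1+w_i^2)(M-w_i^2)\le2d(M-1).$$
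The last step holds because $(1+y)(M-y)$ increases on $[0,1]$ when $M\ge3$. Since $m=o(\tau\sqrt n\,d(M-1))$, the upper bound follows.

**Lower bound.** Apply Lemma C.1 with $\nu=\tau-\sqrt\tau$, and choose $\eta$ so that $(1+\varepsilon)(1+\rho d\eta)=M$. Then $d\eta\to\infty$ and $\eta\le M\sqrt n/(\nu d)\le e^{-\tau^2/2}$. Also $\mathcal H\subseteq\mathcal G(M)$. Therefore
$$n\,\mathcal R(\mathcal G(M))\ge(1-o(1))\,\tau\sqrt n\,d\Big(\frac M{1+\varepsilon}-1\Big).$$
Let $\varepsilon\downarrow0$. ∎

## D PROOF OF THEOREM 6

### D.1 Upper Bound

The diagonal and the retained entries of $\mathcal S$ contribute at most the oracle error. Coordinates of variance zero contribute nothing. We bound the two remaining contributions, writing $r$ for the sample correlation of a pair.

**Retained zero entries.** If $\Sigma^\star_{ij}=0$, then $r$ is distributed as $g/\sqrt{g^2+\chi}$, where $g\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{n-1}$ are independent. Hence
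$$\mathbb P(r\ge t)\le\mathbb E\exp\Big(-\frac{t^2\chi}{2(1-t^2)}\Big)=(1-t^2)^{(n-1)/2}=e^{-(1-1/n)J(t)}.$$
For large $n$, Hölder's inequality and Lemma A.1(a) give $\mathbb E[\xi^2\mathbb 1\{r\ge t\}]\le C_\varepsilon e^{-(1+\varepsilon/4)\ell}$. The sum over at most $d^2=se^\ell$ entries is $o(s)$.

**Discarded nonzero entries.** Let the population correlation be $\rho\ge\Sigma^\star_{ij}\ge a$. If $\rho=1$, the entry is never discarded. Otherwise, write $\rho=\tanh\zeta$ and $t=\tanh\zeta_t$, and put $u=\zeta-\zeta_t>0$.

Let $X,Y\in\mathbb R^n$ be the two data columns, divided by their population standard deviations. Then
$$\frac{\|X+Y\|^2}{\|X-Y\|^2}\overset d=e^{2\zeta}\frac\chi{\chi'},$$
with independent $\chi,\chi'\sim\chi^2_n$. If $r<t$, then $2\langle X,Y\rangle<t(\|X\|^2+\|Y\|^2)$, so this ratio is less than $e^{2\zeta_t}$. Chernoff's bound with $h=(e^{2u}-1)/4$ gives
$$\mathbb P(r<t)\le\mathbb Ee^{h(e^{-2u}\chi'-\chi)}=(\cosh u)^{-n}.$$

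We have $J(\tanh z)=n\log\cosh z$, and $z^{-2}\log\cosh z$ decreases on $(0,\infty)$. Therefore
$$\frac{\zeta_t^2}{\zeta^2}\le\frac{J(t)}{J(\rho)}\le\frac{1+\varepsilon/2}{1+\varepsilon}.$$
It follows that $u\ge c_\varepsilon\zeta$, and the same monotonicity gives $n\log\cosh u\ge c_\varepsilon^2J(\rho)$. Since $n\rho^2\le2J(\rho)$ and $J(\rho)\ge\ell\to\infty$,
$$n(\Sigma^\star_{ij})^2\,\mathbb P(r<t)\le2J(\rho)e^{-c_\varepsilon^2J(\rho)}=o(1)$$
uniformly. Summing over at most $s$ entries proves the first claim.

### D.2 Lower Bound

Choose $\rho\ge a$ with $J(\rho)=(1-\varepsilon)\ell$. Put
$$b=\max\{1,\lfloor s/(2d)\rfloor\},\qquad q=\lfloor d/(3b)\rfloor.$$
Then $qb^2\ge cs$ and $\log q\ge\ell-C$.

Let $y_1,\dots,y_{2q},e_1,\dots,e_q$ be independent standard normal variables. Draw a uniformly random injection $f:\{1,\dots,q\}\to\{1,\dots,2q\}$, common to all $n$ samples, and set
$$z_i=\rho\,y_{f(i)}+\sqrt{1-\rho^2}\,e_i.$$
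The observed vector consists of $b$ copies of each $y_j$ and each $z_i$, padded with zeros. Given $f$, its covariance matrix has $3qb(b-1)+2qb^2\le s$ nonzero off-diagonal entries, each equal to $\rho$ or $1$. It therefore belongs to $\mathcal F(s,a)$.

Fix $i$ and condition on the other values of $f$. Then $f(i)$ is uniform over $q+1$ possibilities. Under each of them, the sample has Kullback–Leibler divergence $J(\rho)$ from the law in which $z_i$ is an independent standard normal variable. By Fano's inequality, every estimator of $f(i)$ eventually errs with probability at least
$$1-\frac{J(\rho)+\log2}{\log(q+1)}\ge\frac\varepsilon2.$$

Consider the covariance submatrix whose rows are the copies of $z_i$ and whose columns are the copies of all the $y_j$. Its possible values are at squared distance $2b^2\rho^2$ from one another. Decoding to the nearest one shows that the Bayes risk for this submatrix is at least $\varepsilon b^2\rho^2/4$.

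These submatrices are disjoint for different $i$, so
$$\mathcal R(\mathcal F(s,a))\ge\frac{\varepsilon qb^2\rho^2}4\ge c\,\varepsilon s\big(1-e^{-2(1-\varepsilon)\ell/n}\big)\ge c_\varepsilon s\min(1,\ell/n).$$
Since $\min(n,\ell)\to\infty$, this is of larger order than $s/n$. ∎
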